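\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\xd}{x_{\downarrow}}
\newcommand{\xu}{x_{\uparrow}}
\newcommand{\hot}{\mathrm{h}}
\newcommand{\cold}{\mathrm{c}}

\begin{document}

\title{Super-Relaxation of Energy Loads by Counting Threshold Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\'etivier and Chertkov found that the linearized dynamics of an
\emph{Ensemble of Energy Loads} under \emph{Mean Field Control} has two spectral
branches, only one of which feels the control and appears in the total
consumption. We give a short proof that computes no eigenfunctions. Counting the
devices that leave the comfort zone yields two scalar renewal equations, and the
two spectral equations are read off from their kernels. Elementary bounds then
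prove linear stability for every non-negative gain. They also prove
\emph{super-relaxation}, in which consumption decays faster than a generic
perturbation of the distribution, for the linearized dynamics with exponentially
localized initial data and parameters in an explicit window. The window contains
the published example, and every fixed positive gain once switching is fast
enough. An upper limit on the gain is necessary: at a fixed switching rate the
effect disappears as the gain tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

Air conditioners that have taken part in a demand response event are left
synchronized, and their total consumption oscillates until they mix again. Random
switching delays speed up the mixing \cite{CC,MLC}. M\'etivier and Chertkov
\cite{MC} let the switching rates depend on the consumption itself. Their main
result is that the spectrum of the linearized problem splits into a ``$+$''-branch,
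which ignores the feedback and carries no consumption, and a ``$-$''-branch, which
the feedback moves. When the second branch is pushed beyond the first, consumption
relaxes faster than the distribution. They named this super-relaxation. A
discretized version was studied numerically in \cite{LMOC}.

The derivation in \cite{MC}, the only one we know, assumes a spectral series,
solves an inhomogeneous system of differential equations on three intervals, and
eliminates five amplitudes from four matching conditions and a self-consistency
condition. The branches are then compared perturbatively and numerically. Here the
spatial problem is replaced by two observations: 1) a device crosses the comfort
zone in a fixed time; 2) it switches exactly halfway through each excursion
outside the zone. A sum and a difference of the resulting identities give the two
branches directly. No completeness of modes is assumed, and the comparison of the
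branches comes down to bounding one rational function.

The ingredients have a history. El-F\'erik and Malham\'e \cite{EM} treated a load
as an alternating renewal process. The closest precedent is Section~V of Chertkov
and Chernyak \cite{CC}, where the spectrum of a model with constant rates is
obtained from the law of the cycle time. Without feedback, the two branches and
their Lambert-$W$ form are in \cite{MLC}, and Bierkens and Verduyn Lunel
\cite{BVL} split the spectrum of the related zigzag process by reflection.
Freezing a mean field to get a Volterra equation for a flux is a method used for
spiking neurons \cite{CTV,Cormier}, and reading relaxation rates as poles of a
Laplace transform is Landau's approach \cite{Landau}. Our contribution is the
counting that closes the feedback loop of \cite{MC}, together with the bounds on
the rates.

\subsection{Model}

A device has a temperature $x$ and is either on ($\uparrow$, $\dot x=-1$) or off
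($\downarrow$, $\dot x=1$); the unit of temperature is chosen to make the speed
one. We call the device \emph{cold} if $x<\xd$ and \emph{hot} if $x>\xu$. Crossing
the comfort zone $[\xd,\xu]$ takes the time $T\doteq\xu-\xd$, and
$\tau\doteq2T$. A cold device that is on switches off at the rate $r_\cold$, a hot
device that is off switches on at the rate $r_\hot$, and there are no other
switches. With $\theta$ denoting an indicator, the densities
$P=(P_\uparrow,P_\downarrow)^\intercal$ obey
\begin{equation}
(\partial_t-\partial_x)P_\uparrow=-(\partial_t+\partial_x)P_\downarrow
=r_\hot\,\theta(x>\xu)P_\downarrow-r_\cold\,\theta(x<\xd)P_\uparrow .
\label{eq:FP}
\end{equation}
The control ties the rates to the consumption
$N_\uparrow\doteq\int P_\uparrow\,\d x$:
\begin{equation}
r_\cold=g(N_\uparrow),\qquad r_\hot=g(1-N_\uparrow),\qquad g(N)=r(2N)^{s/2},
\label{eq:control}
\end{equation}
where $r>0$, and $s\ge0$ is the gain. Only $g(1/2)=r$ and $g'(1/2)=rs$ will
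matter. (This normalization of $s$ is the one used in the linearized equation and
the numerical study of \cite{MC}. Eq.~(8) there is printed with the exponent $s$.)

\section{Analysis of the Linearized Fokker--Planck Equation}
\label{sec:analysis}

\subsection{Steady State}

Let $\ell(x)$ be the distance from $x$ to the comfort zone. Substitution shows that
\begin{equation}
P^{\rm(st)}_\uparrow=P^{\rm(st)}_\downarrow=Je^{-r\ell(x)},\qquad
J\doteq\frac{r}{r\tau+4},
\end{equation}
is a normalized stationary solution, with $N_\uparrow=1/2$. The gain will enter
through
\[
\kappa\doteq2sJ,\qquad k\doteq\frac\kappa r=\frac{2s}{r\tau+4}.
\]

\subsection{Dynamics near the Steady State}
\label{sec:dynamics}

Let $\rho(x|t)$ solve the linearization of Eqs.~(\ref{eq:FP},\ref{eq:control}) at
$P^{\rm(st)}$, with an integrable initial value $\rho_0$ of zero total mass. We
compare
\[
\chi(t)\doteq\int\rho_\uparrow\,\d x\qquad\text{and}\qquad
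H_1(t)\doteq\int(|\rho_\uparrow|+|\rho_\downarrow|)\,\d x .
\]
Call $\rho_0$ \emph{localized} if $\int e^{r\ell/2}|\rho_0|\,\d x<\infty$, and
\emph{confined} if it vanishes outside the zone. For instance, the difference
between a compactly supported density and $P^{\rm(st)}$ is localized. Write
$\hat f(\lambda)\doteq\int_0^\infty e^{\lambda t}f(t)\,\d t$, initially for very
negative $\Re\lambda$, so that a term $e^{-\lambda_0t}$ produces a pole at
$\lambda_0$. As in \cite{MC}, a \emph{mode} is a nonzero integrable solution
$e^{-\lambda t}\rho_\lambda(x)$ whose tails are combinations of
$e^{-(r-\lambda)\ell}$ and $e^{-r\ell}$. Finally, put
\begin{equation}
\Phi_+(\lambda)\doteq\frac{re^{\lambda T}}{r-2\lambda},\qquad
\Phi_-(\lambda)\doteq\Phi_+(\lambda)
\left(\frac{2\kappa r}{(r-\lambda)(r+\kappa-\lambda)}-1\right).
\label{eq:Phi}
\end{equation}
The equations $\Phi_-=1$ and $\Phi_+=1$ are Eqs.~(17) and (18) of \cite{MC}. The
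``$\pm$''-branch is the set of nonzero roots of $\Phi_\pm=1$, and $\gamma_\pm$ is
the infimum of their real parts. The ``$+$''-branch does not depend on $s$.

\medskip
\noindent\textbf{Theorem.} \emph{Let $r,\tau>0$ and $s\ge0$.}
\begin{itemize}
\item[(a)] \emph{The transforms $\hat\rho$ and $\hat\chi$ continue meromorphically
to $\Re\lambda<r/2$ for localized $\rho_0$, and to the whole plane for confined
$\rho_0$. Apart from the points $r/2$, $r$, $r+\kappa$, where
Eq.~\eqref{eq:Phi} is undefined, the poles of $\hat\rho$ lie on the two branches
and those of $\hat\chi$ lie on the ``$-$''-branch. Each of these possible poles
occurs for some confined $\rho_0$. For $\Re\lambda<r$ and $\lambda\ne0,r/2$, a
mode exists if and only if $\lambda$ is on a branch, and it has $\chi=0$ unless
$\lambda$ is on the ``$-$''-branch.}

\item[(b)] \emph{For localized $\rho_0$ one has $\chi(t)=O(e^{-\gamma t})$ for
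every $\gamma<\min(\gamma_-,r/2)$. For localized $\rho_0$ outside a proper linear
subspace, $H_1(t)$ is not $O(e^{-\gamma t})$ for any $\gamma>\gamma_+$.}

\item[(c)] \emph{Both branches lie in $\Re\lambda>0$. Super-relaxation,
$\gamma_+<\min(\gamma_-,r/2)$, holds whenever}
\begin{equation}
\delta\doteq\min\left\{\frac13,\frac{2k}{1+k},\frac{2}{1+k}\right\}
\ \ge\ \frac{32\pi^2(r\tau+26)}{(r\tau)^3}.
\label{eq:window}
\end{equation}
\end{itemize}

Part (a) is the spectral result of \cite{MC}. Parts (b) and (c) give a precise
form to the conclusions drawn there from the spectral series and from numerically
computed roots. We prove (a) and (b) now, and (c) in Section~\ref{sec:super}.

\medskip
\underline{Counting.} Let $F_\hot(t)$ and $F_\cold(t)$ be the fluxes leaving the
zone at $\xu$ and $\xd$, and let $N_\hot$ and $N_\cold$ be the fractions of hot
and cold devices. Let $Q$ be the fraction that are either hot, or inside the zone
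and on. A device joins this class only by leaving the zone at $\xu$, and quits it
only by leaving the zone at $\xd$. Moreover, the devices now in the zone are
exactly those that will leave it within the time $T$. Hence
\begin{equation}
\dot Q=F_\hot-F_\cold,\qquad Q=N_\hot+\int_t^{t+T}\!F_\cold,\qquad
1-Q=N_\cold+\int_t^{t+T}\!F_\hot .
\label{eq:count}
\end{equation}
An excursion begun at time $t-u$ is still in progress at time $t$ exactly when the
device has not switched by time $t-u/2$. Thus, for $j=\hot,\cold$,
\begin{equation}
N_j(t)=\int_0^\infty F_j(t-u)\exp\left(-\int_{u/2}^{u}r_j(t-w)\,\d w\right)\d u .
\label{eq:survive}
\end{equation}
Here we set $F_j=J$ and $r_j=r$ at negative times, which accounts for a stationary
population outside the zone at $t=0$; the initial perturbation is added below.
Lastly, if $M_j$ is the part of $N_j$ still waiting to switch, then
\begin{equation}
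\dot N_\uparrow=r_\hot M_\hot-r_\cold M_\cold,\qquad
M_\hot-M_\cold=Q-N_\uparrow .
\label{eq:switch}
\end{equation}

\underline{Linearization.} These identities hold for any prescribed rates. The
function $\rho$ is the derivative at $\epsilon=0$ of the solution of
Eq.~\eqref{eq:FP} with the rates $r_{\hot,\cold}=r\mp\epsilon rs\chi(t)$ and the
initial value $P^{\rm(st)}+\epsilon\rho_0$, so we may differentiate them in
$\epsilon$. (With prescribed rates Eq.~\eqref{eq:FP} is linear, so signed data are
allowed. Its switching term is bounded on $L^1$, so Duhamel's series gives
smoothness in $\epsilon$.) Let $f_j$, $n_j$ and $q_-$ be the variations of $F_j$,
$N_j$ and $Q$, and let $q_+\doteq\int_0^t(f_\hot+f_\cold)$. Since
$M_j^{\rm(st)}=J/r$, Eq.~\eqref{eq:switch} becomes
\begin{equation}
\dot\chi=rq_--(r+\kappa)\chi .
\label{eq:chi}
\end{equation}
Eqs.~\eqref{eq:count} and \eqref{eq:survive} become
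\begin{gather}
f_\hot\pm f_\cold=\dot q_\pm,\qquad
n_\hot\pm n_\cold=q_\pm(t)\mp q_\pm(t+T),\label{eq:lincount}\\
n_{\hot,\cold}=e^{-rt/2}*f_{\hot,\cold}\pm\tfrac12\,b*\chi+e_{\hot,\cold},\qquad
b(w)\doteq2Jrs\int_w^{2w}e^{-ru/2}\,\d u=2\kappa\left(e^{-rw/2}-e^{-rw}\right),
\label{eq:linsurvive}
\end{gather}
where $*$ is convolution on $[0,t]$. The term $e_j(t)$ is the signed mass of
$\rho_0$ that started outside the zone on side $j$ and has not yet returned, at
the constant rate $r$. A device starting at distance $\ell$ has not returned with
probability at most $e^{-r(t-\ell)/2}$. So $e_j=O(e^{-rt/2})$ for localized data,
and $e_j=0$ for confined data.

\medskip
\underline{The two branches.} Put $a(t)\doteq\frac r2e^{-rt/2}$. Integration by
parts gives $e^{-rt/2}*\dot q=q-a*q-q(0)e^{-rt/2}$. Adding and subtracting the two
cases of Eq.~\eqref{eq:linsurvive}, and using Eq.~\eqref{eq:lincount}, we find
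\begin{align}
q_+(t+T)&=a*q_+-e_\hot-e_\cold,\label{eq:plus}\\
q_-(t+T)&=b*\chi-a*q_-+e_\hot-e_\cold-q_-(0)e^{-rt/2}.\label{eq:minus}
\end{align}
The feedback has canceled from the sum. Consumption is driven by the difference
alone: by Eq.~\eqref{eq:chi}, $\chi=m*q_-+\chi(0)m/r$ with
$m(t)\doteq re^{-(r+\kappa)t}$. We therefore have two uncoupled renewal equations,
\begin{equation}
q_\pm=K_\pm*q_\pm+E_\pm ,
\label{eq:renewal}
\end{equation}
whose kernels $K_+$ and $K_-$ are $a$ and $b*m-a$, delayed by $T$. The source
$E_\pm$ equals $q_\pm$ on $[0,T)$. Afterwards it collects the terms containing
$e_j$, $q_-(0)$ and $\chi(0)$, and it is $O(e^{-rt/2})$ for localized data. Now
\[
\hat a=\frac{r}{r-2\lambda},\qquad \hat b=\frac{2\kappa\,\hat a}{r-\lambda},\qquad
\hat m=\frac{r}{r+\kappa-\lambda}.
\]
Thus $\hat K_\pm=\Phi_\pm$, and
\begin{equation}
\boxed{\ \hat q_\pm=\frac{\hat E_\pm}{1-\Phi_\pm},\qquad
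\hat\chi=\frac{r\hat q_-+\chi(0)}{r+\kappa-\lambda}.\ }
\label{eq:solution}
\end{equation}
This completes the derivation of the spectral equations. Parts (a) and (b) follow
in four remarks.

First, there are no other poles. The function $\hat E_\pm$ is analytic for
$\Re\lambda<r/2$, and for confined data it is analytic everywhere except at $r/2$,
$r$, $r+\kappa$. We have $\Phi_-(0)\neq1$, and the simple zero of $1-\Phi_+$ at
the origin cancels in $\hat f_\hot\pm\hat f_\cold=-\lambda\hat q_\pm-q_\pm(0)$.
The transform $\hat\rho$ solves a linear differential equation in $x$, whose
source is given by $\rho_0$ and $\hat\chi$ and whose solution in the zone is fixed
by $\hat\rho_\downarrow(\xu)=\hat f_\hot$ and
$\hat\rho_\uparrow(\xd)=\hat f_\cold$. It is therefore analytic wherever
$\hat f_\hot$, $\hat f_\cold$ and $\hat\chi$ are.

Second, every root occurs. Choosing confined data amounts to choosing $f_\hot$ and
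$f_\cold$ on $[0,T]$. Take $f_\hot=\pm f_\cold=\dot\varphi/2$ there, with
$\varphi$ a smooth bump supported in $(0,T)$. Both components of $\rho_0$ then have
zero mass, and $E_\pm=\varphi$. For a narrow bump, $\hat\varphi$ does not vanish at
the given root.

Third, poles and modes agree for $\Re\lambda<r$, $\lambda\ne0,r/2$. If $\rho_0$ is
a mode with rate $\lambda_0$, then $e_j$ is a combination of $e^{-rt/2}$, $e^{-rt}$
and $e^{-(r-\lambda_0)t}$, so $\hat E_\pm$ is meromorphic and regular at
$\lambda_0$. The pole of $\hat\rho=\rho_0/(\lambda_0-\lambda)$ must then be on a
branch, and on the ``$-$''-branch if $\chi\ne0$. Conversely, for confined data the
differential equation makes the tails of $\hat\rho$ combinations of
$e^{-(r-\lambda)\ell}$, $e^{-r\ell}$ and $e^{-\lambda\ell}$. The last term is
absent for very negative $\Re\lambda$ by integrability, hence always by
continuation. So $\hat\rho$ is meromorphic with values in $L^1$ in the stated
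range, and its leading Laurent coefficient at a pole is a mode. This proves (a).

Fourth, the roots control the decay. The Paley--Wiener theorem
\cite[Ch.~2, Thm.~4.1]{GLS} states that if $K\in L^1(0,\infty)$ and $\hat K\ne1$
on $\Re\lambda\le0$, then $q=K*q+E$ is solved by $q=E+G*E$ with a fixed
$G\in L^1(0,\infty)$. Apply it to the ``$-$'' case of Eq.~\eqref{eq:renewal},
multiplied by $e^{\gamma t}$ with $\gamma<\min(\gamma_-,r/2)$. It gives
$q_-=O(e^{-\gamma t})$, and Eq.~\eqref{eq:chi} gives the same for $\chi$. On the
other hand, $\int_t^{t+T}|f_j|\le H_1(t)$, so $H_1=O(e^{-\gamma t})$ makes
$\hat f_j$ analytic for $\Re\lambda<\gamma$. The data having such a bound for some
$\gamma>\gamma_+$ form a linear subspace. The infimum $\gamma_+$ is attained,
because the branch is nonempty (Section~\ref{sec:super}) and $\Phi_+\to0$ at
infinity in every left half-plane. By the second remark, the subspace is proper.
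This proves (b).

\subsubsection*{Asymptotics of the ``$-$''-branch}

The two expansions of \cite{MC} are not needed for the theorem, but they follow
quickly. Write
\begin{equation}
\Phi_-=-\Phi_+(1-\eta)=e^{\lambda T}R(\lambda/r),\qquad
\eta\doteq\frac{2\kappa r}{(r-\lambda)(r+\kappa-\lambda)},\qquad
R(\zeta)\doteq\frac{1}{1-2\zeta}\left(\frac{2k}{(1-\zeta)(1+k-\zeta)}-1\right).
\label{eq:R}
\end{equation}
At $s=0$, logarithmic differentiation at a simple root gives
$[T+2/(r-2\lambda)]\,\partial_s\lambda=\partial_s\eta$, that is,
\begin{equation}
\partial_s\lambda\big|_{s=0}
=\frac{8r^2(r-2\lambda)}{(r-\lambda)^2(r\tau+4)\big((r-2\lambda)\tau+4\big)} .
\end{equation}

Next fix $s$, scale time so that $\tau=1$, and let $r\to\infty$. Then
$\Phi_-\to-e^{\lambda/2}$ locally uniformly. By Hurwitz's theorem, the roots in a
bounded region approach the odd multiples of $2\pi i$, one root for each multiple.
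Let $\lambda^{(s)}$ be the root near $2\pi i$, where $\eta=4s/r+O(r^{-2})$.
Subtracting the logarithms of the equations for $\lambda^{(s)}$ and
$\lambda^{(0)}$ gives
$(\lambda^{(s)}-\lambda^{(0)})(\frac12+O(1/r))=-\log(1-\eta)$. With $\tau$
restored,
\begin{equation}
\lambda^{(s)}=\lambda^{(0)}+\frac{8s}{r\tau^2}+O\left(\frac1{r^2\tau^3}\right).
\end{equation}
This root and its conjugate lead the branch. Indeed, by (c), a root with no larger
real part has $\Re\lambda\to0$. Hence $|1-2\lambda/r|=|e^{\lambda/2}(1-\eta)|\to1$,
and $\zeta=\lambda/r\to0$. Near the origin, $\log|R|$ is a smooth function of
$(\Re\zeta,(\Im\zeta)^2,k)$, and its first two partial derivatives at the origin
are $2$ and $-2$. So in this region $|\Phi_-|$ strictly increases with $\Re\lambda$
and strictly decreases with $|\Im\lambda|$. The competing root must then have
$|\Im\lambda|\le\Im\lambda^{(s)}$, which leaves only $\lambda^{(s)}$ and its
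conjugate.

\section{Direct Estimates of the Relaxation Rates}
\label{sec:super}

\underline{Stability.} For real $\omega$, Eq.~\eqref{eq:R} gives
\[
|R(i\omega)|^2=\frac{(k-1)^2+(k^2+6k+2)\omega^2+\omega^4}
{(k+1)^2+(5k^2+10k+6)\omega^2+(4k^2+8k+9)\omega^4+4\omega^6}.
\]
Compare numerator and denominator term by term. The constant terms have the ratio
$(k-1)^2/(k+1)^2$. The other ratios are at most $4/9$; for $\omega^2$ this is the
inequality $11k^2-14k+6\ge0$. By the maximum principle,
\begin{equation}
|R(\zeta)|\le\max\left\{\frac{|k-1|}{k+1},\frac23\right\}=1-\delta
\qquad(\Re\zeta\le0).
\label{eq:gain}
\end{equation}
For $s>0$ this excludes roots of $\Phi_-=1$ with $\Re\lambda\le0$. The
``$+$''-branch and the case $s=0$ are covered by the bound $|\Phi_+|<1$, valid for
$\Re\lambda\le0$, $\lambda\ne0$.

\medskip
\underline{Lower bound with feedback.} We have
$R=A\,(\frac{2k}{1+k}BC-1)$, where $A$, $B$, $C$ are the functions
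$(1-\alpha\zeta)^{-1}$ with $\alpha=2$, $1$, $1/(1+k)$. For $\Re\zeta\le1/32$, each
has modulus at most $L=16/15$ and derivative of modulus at most $\alpha L^2$.
Hence $|R'|\le8L^4+2L^2<13$ there. By Eq.~\eqref{eq:gain}, a root of $\Phi_-=1$
with real part $\gamma\in[0,r/32]$ satisfies
\[
1-\gamma T\le e^{-\gamma T}=|R(\lambda/r)|\le1-\delta+13\gamma/r .
\]
It follows that
\begin{equation}
\min(\gamma_-,r/2)\ge\frac{2r\delta}{r\tau+26}.
\label{eq:lower}
\end{equation}
The right-hand side is at most $r/39$, so roots with $\gamma>r/32$ need no further
argument.

\medskip
\underline{Upper bound on the unmoved branch.} With $\beta\doteq r\tau/4$ and
$W\doteq\beta-\lambda T$, the equation $\Phi_+=\pm1$ takes the Lambert form
$We^W=\pm\beta e^\beta$. On the classical curve $W=y(i-\cot y)$ \cite{Corless},
\[
We^W=-\frac{y\,e^{-y\cot y}}{\sin y}.
\]
This runs from $0$ to $+\infty$ on $\pi<y<2\pi$, so the ``$+$''-branch has a root
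with $y$ in that interval. For this root, $\xi\doteq T\Re\lambda$ is positive. If
$\beta\ge1$, taking moduli gives
\[
\beta^2+2\beta^2\xi+\xi^2\le\beta^2e^{2\xi}=|W|^2=(\beta-\xi)^2+y^2 .
\]
So $\xi<y^2/(2\beta^2)$, and
\begin{equation}
\gamma_+<\frac{64\pi^2}{r^2\tau^3}\qquad(r\tau\ge4).
\label{eq:upper}
\end{equation}

\underline{Super-relaxation.} Condition \eqref{eq:window} forces $r\tau>4$, and it
says that the bound in Eq.~\eqref{eq:lower} is at least the bound in
Eq.~\eqref{eq:upper}. This proves (c) and completes the proof of the theorem.
\hfill$\square$

For fixed $s>0$ we have $\delta\sim4s/(r\tau)$ as $r\tau\to\infty$, so
Eq.~\eqref{eq:window} holds for all large $r\tau$. At the values $r=100$, $\tau=1$
used in \cite{MC}, it holds for $1.1\le s\le2500$. For their choice $s=200$ we
obtain $\gamma_->0.52$ and $\gamma_+<0.064$; their numerical values are $0.93$ and
$0.055$.

\medskip
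\underline{Gain over constant rates.} At $s=0$ the ``$-$''-branch is given by
$\Phi_+=-1$. On $0<y<\pi$ the expression for $We^W$ runs from $-1/e$ to $-\infty$,
so the same argument gives $\gamma_-|_{s=0}<16\pi^2/(r^2\tau^3)$ for $r\tau\ge4$.
Throughout the window \eqref{eq:window}, feedback therefore multiplies $\gamma_-$
by more than $4$. In the example above the factor exceeds $33$.

\medskip
\underline{Excessive gain.} Let $k>1$. On the real interval $[0,r/2)$, the function
$\Phi_-$ starts below $1$, tends to $+\infty$, and is at least
$e^{\lambda T}(k-1)/(k+1)$. So there is a real root, and
\begin{equation}
\gamma_-\le\frac2\tau\log\frac{k+1}{k-1}.
\end{equation}
At fixed $r$ and $\tau$ this tends to zero as $s\to\infty$, while $\gamma_+>0$ does
not change. The requirement in \cite{MC} that the gain be sufficiently large thus
has to be understood as a bounded range of gains.

\section{Conclusion}

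The two branches of \cite{MC} describe the sum and the difference of the fluxes
leaving the comfort zone. To first order, the feedback lengthens excursions on one
side as much as it shortens them on the other. It therefore drops out of the sum,
while consumption responds only to the difference. This yields the spectral
equations and linear stability for all $r,\tau>0$ and $s\ge0$, and
super-relaxation in the window \eqref{eq:window}.

The window is a sufficient condition, and we have not located the exact boundary of
the effect. Like the analysis in \cite{MC}, the theorem concerns the linearized
equation. Convergence from states far from equilibrium, seen there in simulations,
is not proved here. The counting identities hold for the nonlinear dynamics as
well, and may be a useful starting point for that question.

\end{document}
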